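\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\lb}{\bar\lambda}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{The Value of Age in Edge-Blind Over-the-Air Federated Learning: Tight Rates and the Optimal $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider edge-blind over-the-air federated learning in which a parameter server with $N$ antennas collects $k$ of the $d$ model coordinates per round. Experiments suggest that selecting coordinates by age beats selecting them at random, that the gain needs a good channel, and that the best $k$ depends on the channel. We determine the order of all three effects for high-dimensional quadratic losses with a general Hessian spectrum, written in a shared random basis. Let $\kappa$ and $\kb$ be the worst-case and average condition numbers, and let $\nu=(1+1/\mathrm{SNR})/N$. For a fixed number of clients and the best constant learning rate, oldest-first selection has convergence time
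\[
\Theta\Big(\tfrac dk\sqrt{\kappa\kb}+\kappa+\tfrac dk\kappa\nu\Big),
\]
whereas random selection has convergence time $\Theta(\tfrac dk\kappa(1+\nu))$. Thus, age alone can provide square-root acceleration. These laws give the optimal $k$ in closed form, and show that age reaches the minimum latency with a factor $\min\{N,\sqrt{\kappa/\kb}\}$ fewer subcarriers. We also prove that on good channels with few subcarriers, no algorithm that changes $k$ coordinates per round beats oldest-first by more than a factor $O(\sqrt{\kb})$.
\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, clients train a common model by sending updates to a parameter server (PS). Over-the-air (OTA) aggregation lets the wireless channel add these updates \cite{broadband}. With an antenna array at the PS, it works without any channel knowledge at the clients \cite{blind}. One OFDM symbol, however, carries far fewer values than a model has parameters, so the PS must decide which coordinates to request. Existing rules combine magnitudes with random sampling \cite{rtopk} or with the age of each coordinate \cite{ragek,du,fair}.

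The closest work is that of Elshazly and Arafa \cite{source}, who apply the AgeTop-$k$ rule of \cite{du} to the edge-blind channel of \cite{blind}. In their experiments, age beats random selection with many antennas and ties with few, and the best $k$ falls as the noise grows. They leave the analytical choice of $k$ open. The bounds in \cite{du,source} see the selection rule only through a compression constant, and the bound in \cite{fair} accounts for staleness at a server that reuses old gradient entries. All of these are upper bounds, so they can neither rank the two rules nor identify the best $k$.

Oldest-first selection is a cyclic coordinate method, and with a large learning rate it is a form of successive over-relaxation. Young \cite{young} obtained square-root acceleration for consistently ordered matrices. For unstructured matrices, the published guarantees we know of require at least order $\kappa$ sweeps, even after reordering \cite{oswald}. The cyclic order is known to beat the random order on special classes \cite{gopv}, and it can be far slower in the worst case \cite{sunye}. Momentum accelerates the random order \cite{leesidford}, but it changes the update rule and moves every coordinate in every round. None of these results covers the channel of \cite{source}.

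In this paper, we keep the transmitter, receiver and update rule of \cite{source}, and find the convergence times of oldest-first and random selection for quadratic losses. Apart from a nondegeneracy constant, the spectrum enters through only two numbers. The clients may have different Hessians, and the upper bound also allows different minimizers. The main difficulty is that $k$ coupled coordinates move at once with a single scalar step. At the best learning rate, the matrix that the classical analysis requires to be positive can then be indefinite. We show that its fluctuating part, whose norm is of order $\sqrt{k/d}$, acts on the actual trajectories with strength only $O(k/d)$. This is what makes the dependence on $k$ tight.

\section{System Model}

\subsection{Federated Learning Model}

There are $M$ clients with losses $F_m:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $\theta^\star$ of $F=\frac1M\sum_mF_m$. In round $t$, the PS broadcasts $\theta(t)$, and each client takes one full-gradient step with a constant learning rate $\eta>0$. We write
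\[
e(t)=\theta(t)-\theta^\star,\qquad \ell(t)=2\big(F(\theta(t))-F(\theta^\star)\big),\qquad G_\star^2=\frac1M\sum_m\norm{\nabla F_m(\theta^\star)}^2 .
\]
Thus, $G_\star=0$ means that the clients share a minimizer.

\subsection{Age-Aware Over-the-Air Communication Model}

Coordinates refer to the columns of a Haar-distributed matrix $U\in SO(d)$. It is drawn once, from a shared seed, independently of the losses and of $\theta(0)$. Shared random rotations are a common device in OTA optimization; see, e.g., \cite{jha}.

In round $t$, the PS selects $k$ coordinates, with $k$ even. Let $P(t)$ be the orthogonal projection onto them. Client $m$ packs $u_m(t)=-\eta P(t)\nabla F_m(\theta(t))$ into $k/2$ complex symbols. All clients scale their symbols by $\alpha_t=(\bar P/\max_m\norm{u_m(t)}^2)^{1/2}$, where $\bar P$ is the power budget. If all $u_m(t)$ vanish, no update is made. On a subcarrier that carries the symbols $s_1,\dots,s_M$, the PS computes
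\[
\frac1{\alpha_tM\sigma_h^2N}\sum_{n=1}^N\Big(\sum_mh_{m,n}\Big)^*\Big(\alpha_t\sum_mh_{m,n}s_m+z_n\Big).
\]
The gains $h_{m,n}\sim\mathcal{CN}(0,\sigma_h^2)$ and the noises $z_n\sim\mathcal{CN}(0,\sigma_z^2)$ are independent across clients, antennas, subcarriers and rounds. The PS unpacks the result and adds it to the model, so that
\begin{equation}\label{eq:dyn}
e(t+1)=e(t)+u(t)+\xi(t),\qquad u(t)=\frac1M\sum_mu_m(t),
\end{equation}
where $\xi(t)$ is the aggregation error.

For jointly circular Gaussian variables $X$ and $Y$, the product $X^*Y$ has variance $\E|X|^2\,\E|Y|^2$. Hence, given the past and $P(t)$, the error $\xi(t)$ is centered and independent across subcarriers, with
\[
\E\norm{\xi(t)}^2=\frac1{NM}\Big(\sum_m\norm{u_m(t)}^2+\frac k{k_0}\max_m\norm{u_m(t)}^2\Big),\qquad k_0\triangleq\frac{2\bar P\sigma_h^2}{\sigma_z^2}.
\]
Here, $k_0/k$ is the SNR per subcarrier. It follows that
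\begin{equation}\label{eq:noise}
\nu_-\norm{u(t)}^2\le\E\norm{\xi(t)}^2\le\frac{\nu_+}M\sum_m\norm{u_m(t)}^2,\qquad
\nu_-\triangleq\frac1N\Big(1+\frac k{Mk_0}\Big),\quad \nu_+\triangleq\frac1N\Big(1+\frac k{k_0}\Big).
\end{equation}
The two noise levels differ by a factor of at most $M$.

Let $b=d/k\ge2$ be an integer. \emph{Oldest-first} selection takes the $k$ coordinates of largest age, breaking ties by index. It therefore cycles through $b$ fixed blocks, with projections $P_0,\dots,P_{b-1}$. We call one cycle a \emph{sweep}. \emph{Random} selection draws a fresh uniform $k$-subset in each round. These two rules are AgeTop-$k$ and rTop-$k$ with candidate-set size $r=d$. Smaller values of $r$ are covered by Theorem~\ref{thm:conv}(a).

\section{Convergence Analysis}

\subsection{Preliminaries}

\noindent\textbf{Assumption 1:} Each $F_m$ is a convex quadratic with $\norm{\nabla^2F_m}\le1$. We write $A=\nabla^2F$, so that $\ell(t)=e(t)^\top Ae(t)$ and $u(t)=-\eta P(t)Ae(t)$.

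\noindent\textbf{Assumption 2:} As $d\to\infty$, the empirical spectral law of $A$ tends to a law $\varrho$, and $\lambda_{\min}(A)\to\mu>0$. The quantities $M$, $N$, $b$ and $k/k_0$ stay fixed.

\noindent\textbf{Assumption 3:} The law $\varrho$ has mean $\lb$ and variance $\sigma^2\ge\sigma_0^2>0$. In particular, $\lb\ge\sigma_0^2$.

Outlying eigenvalues are allowed, so $\mu$ need not lie in the support of $\varrho$. Throughout, $c$ and $C$, with or without subscripts $0$ and $1$, denote positive constants that depend only on $\sigma_0$. The worst-case and average condition numbers are
\[
\kappa=1/\mu,\qquad \kb=\int\lambda^{-1}\,d\varrho(\lambda)\in[1,\kappa].
\]

\noindent\textbf{Definition:} The \emph{convergence time} of an algorithm is the worst-case area under its normalized learning curve:
\[
\cT=\sup_{T}\ \limsup_{d\to\infty}\ \sup_{\theta(0)\ne\theta^\star}\ \sum_{t<T}\frac{\E\,\ell(t)}{\ell(0)} .
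\]
The expectation is over the basis, the channel and the selection. A curve $e^{-t/t_0}$ with $t_0\ge1$ has area of order $t_0$.

\subsection{Convergence Rate}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3 with $G_\star=0$, oldest-first and random selection satisfy
\begin{align}
c\big(b\sqrt{\kappa\kb}+\kappa+b\kappa\nu_-\big)&\le\inf_\eta\cT_{\rm age}\le C\big(b\sqrt{\kappa\kb}+\kappa+b\kappa\nu_+\big),\label{eq:age}\\
c\,b\kappa(1+\nu_-)&\le\inf_\eta\cT_{\rm rand}\le b\kappa(1+\nu_+).\label{eq:rand}
\end{align}
\end{theorem}

The next theorem treats each learning rate separately. It is stated in terms of the \emph{damping}
\[
\delta\triangleq\frac1\eta-\frac\lb2 .
\]

\begin{theorem}\label{thm:step}
Under Assumptions 1--3, oldest-first selection has the following properties.

(a) Let $\delta\ge C_0(\nu_++1/b)$, and set $S=\delta\kappa+\kb/\delta$ and $\gamma=c_0/S$. For every $n$, all sufficiently large $d$, and every $\theta(0)$,
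\begin{equation}\label{eq:weighted}
\sum_{t<nb}e^{\gamma t/b}\,\E\,\ell(t)\le CbS\,\ell(0)+\frac{C\nu_+G_\star^2}{\delta}\sum_{t<nb}e^{\gamma t/b}.
\end{equation}

(b) Let $G_\star=0$. If $\cT_{\rm age}<\infty$, then $\delta\ge0$, $\delta+1/b\ge c\nu_-$, and $\cT_{\rm age}\ge c(b\sqrt{\kappa\kb}+\kappa+b\kappa\delta)$.
\end{theorem}

By convexity, \eqref{eq:weighted} gives exponential convergence to a noise floor. After $n\ge S$ sweeps, the average of the iterates with weights $e^{\gamma t/b}$ has expected excess loss at most $C(e^{-\gamma n}\ell(0)+\nu_+G_\star^2/\delta)$.

\begin{theorem}\label{thm:conv}
Under Assumptions 1--3, the following lower bounds hold.

(a) If $b\ge C$, every algorithm that changes at most $k$ coordinates of $\theta$ per round has $\cT\ge c\,b\sqrt\kappa$. This includes AgeTop-$k$ and rTop-$k$ with any $r$, any learning rates and any number of local steps.

(b) If $\nu_-\ge C/\sqrt b$, then the iteration \eqref{eq:dyn} has $\cT\ge c\,b\kappa\nu_-$ for every $\eta$ and every schedule that is independent of the basis and the channel.
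\end{theorem}

The rest of this section proves the three theorems. We first pass to a limiting algebra, then analyze the noiseless dynamics there, and finally restore the channel.

\subsection{The High-Dimensional Limit}

Consider the tracial free product of $L^\infty(\varrho)$ and $\mathbb C^b$, where $\mathbb C^b$ has uniform weights. We denote its trace by $\tau$, and reuse the symbols $A$ and $P_j$ for its generators. We use two standard facts. First, for every noncommutative polynomial $G$ in $A,P_0,\dots,P_{b-1}$, we have $d^{-1}\E\Tr G\to\tau(G)$ \cite{collins}. Second, a function of $U$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$ \cite{meckes}.

A \emph{reduced word} is an alternating product of centered functions of $A$ and centered linear combinations of the $P_j$. Repeated centering gives
\[
G=q_G(A)+\sum f(A)\,W\tilde f(A),
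\]
where $f,\tilde f$ are polynomials and each $W$ is a reduced word that begins and ends with a combination of the $P_j$. The coefficients of the polynomial $q_G$ are polynomials in the moments of $\varrho$. In the free product, $\tau(f(A)Gf(A))=\int f^2q_G\,d\varrho$.

For an operator $Q$, let $Q_<=\sum_{i>j}P_iQP_j$. For a set $I$ of coordinates, let $P_I$ be the projection onto them.

\begin{lemma}\label{lem:rmt}
Fix $G$. Let $x$ be a deterministic unit vector and $Q$ a deterministic symmetric matrix with $\norm Q\le1$. The following hold with probability tending to one, uniformly in $x$ and $Q$.

(a) In the basis $U$, all entries of $G-\sum_jb\,\tau(P_jG)P_j$ are $o(1)$.

(b) $x^\top Gx=x^\top q_G(A)x+o(1)$.

(c) $\norm{Q_<}\le C$.

(d) $\norm{P_I(Q-d^{-1}\Tr Q)P_I}\le\lb/4$ simultaneously for all $|I|\le c_1d$. For one fixed set $I$ of size $k$, this norm is at most $C/\sqrt b$.

(e) Let $\eta\le2/\lb$. Starting from any error $e$, over at most $2b$ consecutive noiseless rounds of oldest-first, both the loss and the squared displacement stay below $Ce^\top Ae$.
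\end{lemma}

\begin{proof}
(a) The mean of $U^\top GU$ commutes with $SO(k)^b$, so it is block diagonal and scalar on each block. Its entries are $O(1)$-Lipschitz in $U$. Apply the two facts above and a union bound.

(b) By concentration, it suffices to show that $\E\,x^\top Wy\to0$ for bounded deterministic $x,y$. Write $W=W_{<i}Q_iW_{>i}$, where $Q_i$ is the $i$th factor built from the $P_j$. The Haar law is invariant under $U\mapsto e^{s(xv^\top-vx^\top)}U$. Differentiating $\E\,v^\top Wy$ at $s=0$ and summing over an orthonormal basis of vectors $v$ gives
\[
\sum_i\E\big[\Tr(W_{<i})\,x^\top Q_iW_{>i}y-\Tr(W_{<i}Q_i)\,x^\top W_{>i}y\big]=O(1).
\]
The first term for $i=1$ equals $d\,\E\,x^\top Wy$. Every other trace is that of a nonempty reduced word, and is therefore $o(d)$ in $L^1$.

(c), (d) Fix unit vectors $y,y'$ by their coordinates in the basis $U$. Then $y^\top Q_<y'$ and $y^\top Qy-d^{-1}\Tr Q$ are centered and $2$-Lipschitz in $U$. Take union bounds over $1/4$-nets. The total net sizes for the three claims are at most $9^{2d}$, $\binom d{\lfloor c_1d\rfloor}9^{c_1d}$ and $9^k$, respectively.

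(e) Split the rounds into at most $C$ windows of length at most $\max\{1,\lfloor c_1b\rfloor\}$. In a window with coordinate set $I$ and initial error $e$, the displacement $\Delta$ solves $(\eta^{-1}+L)\Delta=-P_IAe$. Here, $L+L^\top$ consists of the off-diagonal blocks of $P_IAP_I$. By (d), $\norm{L+L^\top}\le\lb/2+o(1)\le3/(2\eta)$. Pairing the equation with $\Delta$ gives $\norm\Delta\le4\eta\norm{Ae}\le C(e^\top Ae)^{1/2}$. Now iterate over the windows.
\end{proof}

\subsection{The Resolvent of One Sweep}

In this subsection and the next, we work in the free product, and $\varrho$ is any law on $[\mu,1]$ that satisfies Assumption 3. We write $\ip{x,y}=\tau(x^*y)$, $\norm x_2^2=\ip{x,x}$ and $\norm x_A^2=\ip{x,Ax}$. An unsubscripted norm is the operator norm, and $x^\circ=x-\tau(x)$. Define
\[
K=\eta^{-1}+A_<,\qquad \Phi=1-K^{-1}A,\qquad D=\sum_jP_jAP_j,\qquad B=\eta^{-1}-D/2=\delta-D^\circ/2 .
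\]
A noiseless sweep maps $e$ to $\Phi e$. From $K+K^*=A+2B$, we obtain
\begin{equation}\label{eq:energy}
A-\Phi^*A\Phi=2(1-\Phi)^*B(1-\Phi),\qquad A^{-1}-\Phi A^{-1}\Phi^*=2K^{-1}BK^{-*}.
\end{equation}
The first identity underlies the Ostrowski--Reich theorem \cite{varga}, and the second underlies over-relaxed Gibbs sampling \cite{adler}. Both classical arguments need $B\succ0$, which we do not have.

Let $\omega=e^{2\pi\mathrm i/b}$, $V=\sum_j\omega^jP_j$ and $A_l=V^{-l}AV^l$ for $l\in\mathbb Z_b$. Since $\tau(V^l)=0$ for $l\ne0$, the $A_l$ are free copies of $A$. They satisfy
\begin{equation}\label{eq:copies}
P_iA_lP_j=\omega^{l(j-i)}P_iAP_j,\qquad D=\frac1b\sum_lA_l .
\end{equation}
The first lemma shows where $\kb$ comes from.

\begin{lemma}\label{lem:sector}
Suppose that $\delta'\triangleq\delta+\lb/(2b)\ge0$. For all $x,y$,
\begin{equation}\label{eq:sector}
|\ip{x,Ky}|\le\delta'\norm x_2\norm y_2+C\sqrt\kb\,\big(\norm x_A\norm y_2+\norm x_2\norm y_A\big).
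\end{equation}
If $\varrho$ has an atom at $\mu$ and $v$ is its spectral projection, scaled so that $\norm v_2=1$, then
\begin{equation}\label{eq:test}
\norm{A^{-1/2}Kv}_2^2\ge\delta'^2\kappa+\sigma^2\kb/16 .
\end{equation}
\end{lemma}

\begin{proof}
Expand $j/b=\sum_lq_l\omega^{lj}$ for $0\le j<b$. Then $q_0=(b-1)/(2b)$, $\sum_lq_l=0$, and $\sum_{l\ne0}|q_l|^2=(1-b^{-2})/12\ge1/16$. We also have $b\,1_{i>j}=((j-i)\bmod b)+(i-j)$. With \eqref{eq:copies}, this gives
\[
K=\delta'+q_0A+[J,A]+X,\qquad J=\sum_j\frac jbP_j,\qquad X=\sum_{l\ne0}q_lA_l^\circ .
\]
Centered free elements $X_l$ satisfy $\norm{\sum X_l}\le C(\sum\norm{X_l}^2)^{1/2}$ \cite{voiculescu}, so $\norm X\le C$.

Write the $L^2$ space as $L^2(\varrho)\otimes\mathcal H$, where $\mathcal H$ is spanned by $1$ and the reduced words that begin with a power of $V$. Left multiplication by $A$ acts on the first factor, and the projection $\Pi$ onto $\mathcal H$ integrates that factor. By Cauchy--Schwarz, $\norm{\Pi x}_2^2\le\kb\norm x_A^2$. Next, $X$ maps every word that begins with a centered function of $A$ into $\mathcal H$. Hence $(1-\Pi)X(1-\Pi)=0$, and
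\[
|\ip{x,Xy}|\le C\big(\norm{\Pi x}_2\norm y_2+\norm x_2\norm{\Pi y}_2\big).
\]
The terms $q_0A$ and $[J,A]$ are bounded using $\norm{Ax}_2\le\norm x_A$. This proves \eqref{eq:sector}.

For \eqref{eq:test}, write $Kv=(\delta'+q_0\mu)v+(\mu-A)J^\circ v+Xv$. The words in these three terms contain zero, one and two powers of $V$, respectively. The terms thus remain orthogonal after multiplication by $A^{-1/2}$. Since $Xv\in\mathcal H$, we have $\norm{A^{-1/2}Xv}_2^2=\kb\sigma^2\sum_{l\neq0}|q_l|^2$.
\end{proof}

Now let $\rho\ge1/2$ be such that $\sum_n\norm{\Phi^n}_2|z|^{-n}<\infty$ whenever $|z|>\rho$. On this region,
\[
Y(z)=\sum_{n\ge0}W_nz^{-n-1},\qquad W_n\triangleq\Phi^nK^{-1},
\]
is analytic with values in $L^2$, and $((z-1)K+A)Y=1$. We use a diagonal similarity in the manner of \cite{young}. Let $\zeta^b=z$, $\Gamma=\sum_j\zeta^jP_j$ and $R=\Gamma^{-1}Y\Gamma$. Conjugation by $\Gamma$ gives the block $P_iAP_j$ the total coefficient $\zeta^{(j-i)\bmod b}$. By \eqref{eq:copies},
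\begin{equation}\label{eq:H}
\Big(\frac{z-1}\eta+\sum_lp_lA_l\Big)R=1,\qquad p_l=\frac1b\sum_{j<b}(\zeta\omega^{-l})^j=(z-1)s_l,\qquad s_l\triangleq\frac1{b(\zeta\omega^{-l}-1)} .
\end{equation}
Thus, $R$ inverts a sum of free elements. The next expansion comes from Haagerup's approach to free sums, as used by Lehner \cite{lehner}.

\begin{lemma}\label{lem:words}
The zeros of $g=\tau(R)$ in $|\zeta|^b>\rho$ are isolated. Away from them, there are centered functions $x_l\in L^2(\varrho)$ and numbers $w_l$ such that
\begin{equation}\label{eq:words}
R_l(\lambda)\triangleq g\,(1+x_l(\lambda))=\frac1{w_l+p_l\lambda},\qquad R=g\sum_{n\ge0}\ \sum_{l_1\ne l_2\ne\dots\ne l_n}x_{l_1}(A_{l_1})\cdots x_{l_n}(A_{l_n}).
\end{equation}
Only adjacent indices are required to differ. With $a_l=\norm{x_l}_2^2$ and $\beta_l=a_l/(1+a_l)$, we have $\sum_l\beta_l<1$.
\end{lemma}

\begin{proof}
For large $\zeta$, the $s_l$ are small. The implicit function theorem then gives $\tilde g$ near $\eta$ and $\tilde w_l$ near $1/\eta$ with
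\[
\tau\big((\tilde w_l+s_lA_l)^{-1}\big)=\tilde g,\qquad 1/\tilde g=1/\eta+\sum_l(1/\tilde g-\tilde w_l).
\]
Define $x_l$ by $\tilde g(1+x_l)=(\tilde w_l+s_lA_l)^{-1}$. It is centered and small, and
\[
\tilde g\Big(\eta^{-1}+\sum_ls_lA_l\Big)=1-\sum_lx_l(1+x_l)^{-1}.
\]
Let $\Sigma$ be the sum of all words in \eqref{eq:words}, and let $\Sigma_l$ be the sum of those that begin with $l$. Then $\Sigma_l=x_l(\Sigma-\Sigma_l)$ and $\Sigma=1+\sum_l\Sigma_l$. Therefore, $\Sigma$ is the inverse of the last display. This proves \eqref{eq:words} for large $\zeta$, with $g=\tilde g/(z-1)\ne0$.

For general $\zeta$, let $R_l$ be the orthogonal projection of $R$ onto the functions of $A_l$. The $L^2$ space generated by the $A_l$ is an orthogonal sum of tensor products, one for each index sequence $l_1\ne\dots\ne l_n$. For large $\zeta$, $R$ lies in this space, and its components satisfy
\[
g^{n-1}R_{l_1\dots l_n}=\bigotimes_{i}(R_{l_i}-g),\qquad \Big(1-p_l\int\lambda'R_l(\lambda')\,d\varrho(\lambda')+gp_l\lambda\Big)R_l(\lambda)=g .
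\]
These statements are analytic in $\zeta$, so they hold on the whole region. They give \eqref{eq:words} wherever $g\ne0$.

Finally, $\Sigma'=\norm R_2^2/|g|^2$ is the finite sum of the products $a_{l_1}\cdots a_{l_n}$. Splitting by the first index as above gives $\Sigma'=1+\Sigma'\sum_l\beta_l$.
\end{proof}

The following lemma is the key step. It replaces the positivity of $B$.

\begin{lemma}\label{lem:key}
For $|z|>\rho$, every $l$, and every bounded function $\varphi\ge0$,
\begin{equation}\label{eq:keyR}
|\tau(R^*D^\circ R\,\varphi(A_l))|\le\frac Cb\,\tau(R^*R\,\varphi(A_l)),\qquad|\tau(R^*\varphi(A_l)RD^\circ)|\le\frac Cb\,\tau(R^*\varphi(A_l)R).
\end{equation}
If also $|z|\le2$, then with $\epsilon=C(1/b+|\log|z||)$,
\begin{gather}
|\tau(Y^*D^\circ Y\varphi(A))|\le\epsilon\,\tau(Y^*Y\varphi(A)),\qquad|\tau(Y^*\varphi(A)YD^\circ)|\le\epsilon\,\tau(Y^*\varphi(A)Y),\label{eq:keyY}\\
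\tau(Y^*BYB)\ge-C\norm B^2\,|\log|z||\,\norm Y_2^2 .\label{eq:pos}
\end{gather}
\end{lemma}

\begin{proof}
By continuity, we may assume that $g\neq0$ and $z\ne1$. Let $m_l=\norm{R_l}_2^2\le\norm R_2^2$. Let $\E_l$ and $\mathrm{Cov}_l$ refer to the probability law $|R_l|^2d\varrho/m_l$.

\emph{Step 1: an exact formula.} For bounded real functions $\varphi,\psi$,
\begin{equation}\label{eq:two}
\tau\big(R^*\varphi(A_l)R\,\psi(A_j)\big)=\norm R_2^2\,\E_l\varphi\,\E_j\psi+1_{l=j}\,m_l\,\mathrm{Cov}_l(\varphi,\psi).
\end{equation}
To see this, split each word into an optional first letter $l$, a middle part, and an optional last letter $j$. For $l\neq j$, \eqref{eq:words} becomes $R=R_l\otimes R'\otimes R_j$ for some $R'$. The left and right multiplications act on the two outer factors. For $l=j$, it becomes $R=R_l\oplus(R_l\otimes R''\otimes R_l)$, and both multiplications act on the first summand. The trace is then $m_l\E_l[\varphi\psi]+(\norm R_2^2-m_l)\E_l\varphi\,\E_l\psi$.

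\emph{Step 2: the shift of one mean.} Replacing $\zeta$ by another $b$th root of $z$ only permutes the $p_l$. We may therefore take $|\arg\zeta|\le\pi/b$ and $-b/2<l\le b/2$. Call $l$ \emph{good} if $l\ne0$ and $\norm{x_l}_2\le\sigma/8$. Since $\sum\beta_l<1$, at most $1+65/\sigma^2$ indices are not good, and the sum of $a_l$ over the good indices is at most $2$.

Fix a good $l$, and put $\chi=gp_l$, $\lambda^\circ=\lambda-\lb$ and $\vartheta=\int\lambda^\circ x_l\,d\varrho$. By \eqref{eq:words}, $(1+x_l)(g(w_l+p_l\lb)+\chi\lambda^\circ)=1$. Integration gives $g(w_l+p_l\lb)=1-\chi\vartheta$. Hence
\[
x_l=-\chi(\lambda^\circ-\vartheta)(1+x_l),\qquad\text{and so}\qquad\norm{x_l+\chi\lambda^\circ}_2\le3|\chi|\,\norm{x_l}_2 .
\]
It follows that $|\chi|\le2\norm{x_l}_2/\sigma\le1/4$ and $|\vartheta+\chi\sigma^2|\le6a_l$. Therefore,
\begin{equation}\label{eq:shift}
\E_l\lambda^\circ=\frac{2\re\vartheta+\int\lambda^\circ|x_l|^2d\varrho}{1+a_l}=-2\sigma^2\re(gp_l)+O(a_l).
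\end{equation}

\emph{Step 3: cancellation of the shifts.} Let $h=b\,||\zeta|-1|$. For $l\ne0$, $|s_l|$ is within a constant factor of $1/(h+|l|)$. Since $\sum_lp_l=1$,
\[
\Big|\sum_{l\ne0}s_l\Big|=\Big|\frac1{z-1}-s_0\Big|\le\frac C{1+h}.
\]
For $h\ge1$, this bound follows from $|s_0|\le1/h$ and $|z-1|\ge h/2$. For $h<1$, both $1/(z-1)$ and $s_0$ differ from $1/(b\log\zeta)$ by $O(1)$.

If there are good indices, then one of them has $|l|\le C$. Thus $|\sum_{\rm good}s_l|\le C\max_{\rm good}|s_l|$. Multiplying by $|g(z-1)|$ gives $|\sum_{\rm good}gp_l|\le C$. We now sum \eqref{eq:shift}, and use $|\E_l\lambda^\circ|\le1$ for the remaining indices, to obtain
\[
\Big|\sum_l\E_l\lambda^\circ\Big|\le C .
\]
Since $D^\circ=b^{-1}\sum_lA_l^\circ$ and $|\mathrm{Cov}_l(\lambda,\varphi)|\le\E_l\varphi$, formula \eqref{eq:two} yields \eqref{eq:keyR}. Moreover, $B=\sum_l\psi(A_l)$ with $\psi(\lambda)=(\eta^{-1}-\lambda/2)/b$, so
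\[
\tau(R^*BRB)=\norm R_2^2\Big(\sum_l\E_l\psi\Big)^2+\sum_lm_l\,\mathrm{Cov}_l(\psi,\psi)\ge0 .
\]

\emph{Step 4: return to $Y=\Gamma R\Gamma^{-1}$.} The operator $\Gamma$ commutes with $D$, and $\Gamma^*\Gamma=1+O(|\log|z||)$ lies between $1/4$ and $4$. This gives \eqref{eq:pos}. It also reduces the first bound in \eqref{eq:keyY} to the first bound in \eqref{eq:keyR}, with $\varphi(A_l)$ replaced by
\[
\Gamma^{-1}\varphi(A)\Gamma^{-*}=\sum_{l,j}\gamma_l\bar\gamma_j\,\varphi(A_l)V^{j-l},\qquad\text{where }\Gamma^{-1}=\sum_l\gamma_lV^{-l}.
\]
A cyclic relabeling of the blocks preserves $\tau$, fixes every $A_l$, and multiplies $V$ by $\omega$. Hence the terms with $j\neq l$ contribute zero to both traces. The remaining terms have nonnegative weights, so \eqref{eq:keyR} applies. The second bound follows in the same way from the expansion of $\Gamma^*\varphi(A)\Gamma$.
\end{proof}

\begin{lemma}\label{lem:rd}
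Let $\varrho$ have finite support, and let $\rho$ be at least the spectral radius of $\Phi$. If $\norm R_2$ is bounded on $\rho<|z|\le2\rho$, then so is $\norm R$.
\end{lemma}

\begin{proof}
We may again assume that $g\ne0$. From $R_l(\lambda)-R_l(\lambda')=p_l(\lambda'-\lambda)R_l(\lambda)R_l(\lambda')$, the variance $\beta_lm_l$ of $R_l$ is at most $|p_l|^2m_l^2$. If $\beta_l\le1/2$, then $m_l\le2|g|^2$, and hence $a_l\le4|p_l|^2|g|^2$. This covers all indices except at most one. The sum of these $a_l$ is at most $H|g|^2$, where $H=\sup4\sum_l|p_l|^2<\infty$.

Let $\pi_n$ be the squared $L^2$ norm of the length-$n$ part of \eqref{eq:words}, and let $t_n=\sum_{i\ge n}\pi_i$. Of two adjacent letters, at least one has a non-exceptional index. Cutting a word at such a letter, in position $n+1$ or $n+2$, gives
\[
t_{n+n'+2}\le H(\pi_n+\pi_{n+1})\,t_{n'} .
\]
If $t_0\le Q$, then some $n\le4HQ$ has $H(\pi_n+\pi_{n+1})\le1/2$. Thus, $t_n$ decays geometrically, uniformly in $\zeta$.

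In a tracial free product of finitely many finite-dimensional algebras, a combination $x$ of reduced words of length $n$ satisfies $\norm x\le(2n+1)H'\norm x_2$, where $H'$ depends only on the algebras \cite[Lemma 3.4]{dhr}. Summing over $n$ completes the proof.
\end{proof}

\subsection{The Noiseless Dynamics}

\begin{proposition}\label{prop:up}
Let $\varrho$ have finite support and let $\delta\ge C_0/b$. Define $S$ and $\gamma$ as in Theorem~\ref{thm:step}. For every real function $f$,
\begin{equation}\label{eq:up}
\sum_ne^{\gamma n}\norm{\Phi^nf(A)}_A^2\le CS\norm{f(A)}_A^2,\qquad\sum_ne^{\gamma n}\norm{W_n}_A^2\le\frac C\delta .
\end{equation}
\end{proposition}

\begin{proof}
We have $\gamma\le c_0\min\{\delta,1\}$. For large $C_0$ and small $c_0$, it follows that $\epsilon\le\delta$ in \eqref{eq:keyY} whenever $|\log|z||\le\gamma$. Lemma~\ref{lem:sector} gives
\begin{equation}\label{eq:Lam}
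|\ip{x,Kx}|\le\Lambda\norm x_A\norm x_2\ \text{ with }\Lambda^2=C\delta S,\qquad\norm Z\le CS\ \text{ for }Z\triangleq A^{-1/2}KA^{-1/2}.
\end{equation}

\emph{Step 1: the spectral radius is at most $e^{-\gamma}$.} Suppose that it equals $\rho>e^{-\gamma}$, and let $|z|>\rho$.

If $|z|\ge e^\gamma$, then $\re s_l\ge-1/(2b)$. Pair \eqref{eq:H} with $R$ and divide by $z-1$. By \eqref{eq:keyR}, we get $\norm R_2/|z-1|\ge\ip{R,BR}\ge\delta\norm R_2^2/2$. Hence $\norm R_2\le2/(\delta\gamma)$.

If $|z|<e^\gamma$, put $a=\norm Y_A^2$ and $w=\ip{Y,KY}$. Then $(z-1)w+a=\ip{Y,1}$ and $\re w=a/2+\ip{Y,BY}$. By \eqref{eq:keyY} and \eqref{eq:Lam},
\[
|w|^2-|w-a|^2=2a\ip{Y,BY}\ge\delta a\norm Y_2^2\ge\delta|w|^2/\Lambda^2 .
\]
For small $c_0$, this gives
\[
\norm Y_2\ge|zw|-|w-a|\ge\big(e^{-\gamma}-\sqrt{1-\delta/\Lambda^2}\big)|w|\ge\gamma|w|\ge\gamma\delta\norm Y_2^2/2 .
\]
In both cases, $\norm R_2$ is bounded. By Lemma~\ref{lem:rd}, the resolvent of $\Phi$ stays bounded as $|z|\downarrow\rho$, which is a contradiction. All sums below therefore converge.

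\emph{Step 2: the response to the initial error.} Let $e_n=\Phi^nf(A)$, $\Delta_n=e_{n+1}-e_n$ and $E_n=\norm{e_n}_A^2$. Put $\mathcal E=\sum e^{\gamma n}E_n$ and $\mathcal D=\sum e^{\gamma n}\norm{\Delta_n}_2^2$. On the circle $|z|=e^{-\gamma/2}$, the transforms $\hat e=\sum e_nz^{-n-1}$ and $\hat\Delta=\sum\Delta_nz^{-n-1}$ satisfy
\[
\hat\Delta=-YAe_0,\qquad(z-1)\hat e=\hat\Delta+e_0,\qquad((z-1)Z+1)A^{1/2}\hat e=ZA^{1/2}e_0 .
\]
Apply \eqref{eq:keyY} with $\varphi=\lambda^2f^2$, followed by Parseval's identity and \eqref{eq:energy}. This gives
\begin{equation}\label{eq:diss}
\delta\mathcal D\le2\sum_ne^{\gamma n}\ip{\Delta_n,B\Delta_n}=\sum_ne^{\gamma n}(E_n-E_{n+1})\le E_0+\gamma\mathcal E .
\end{equation}
Next, pair $((z-1)K+A)\hat\Delta=-Ae_0$ with $\hat\Delta$. By \eqref{eq:Lam}, $\norm{\hat\Delta}_A\le|z-1|\Lambda\norm{\hat\Delta}_2+\sqrt{E_0}$, and so $\norm{\hat e}_A\le\Lambda\norm{\hat\Delta}_2+2\sqrt{E_0}/|z-1|$. If $|z-1|\norm Z\le1/2$, the equation involving $Z$ gives instead $\norm{\hat e}_A\le2\norm Z\sqrt{E_0}$. In all cases,
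\[
\norm{\hat e}_A\le\Lambda\norm{\hat\Delta}_2+C\min\{S,|z-1|^{-1}\}\sqrt{E_0}.
\]
Squaring, averaging over the circle and using \eqref{eq:diss}, we get $\mathcal E\le CS(\delta\mathcal D+E_0)\le CS(E_0+\gamma\mathcal E)$. For small $c_0$, the last term can be absorbed. This proves the first bound.

\emph{Step 3: the response to noise.} Take $f=\lambda^{-1/2}$, so that $E_0=1$. The second identity in \eqref{eq:energy} gives $2\tau(W_n^*AW_nB)=E_n-E_{n+1}$. By the second bound in \eqref{eq:keyY} and Parseval's identity,
\[
\delta\sum_ne^{\gamma n}\norm{W_n}_A^2\le\sum_ne^{\gamma n}(E_n-E_{n+1})\le1+\gamma\mathcal E\le C .\qedhere
\]
\end{proof}

The next result gives necessary conditions for stability. Its first claim is an analogue, for scalar block steps, of Kahan's bound on the relaxation parameter \cite{varga}. Let $W_{-1}=0$, $\Xi_n=W_n-W_{n-1}$, and $\tilde\Xi_n=\Xi_n/\eta-1_{n=0}$.

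\begin{proposition}\label{prop:nec}
If $\sum_n\norm{\Phi^n}_2^2<\infty$, then $\delta\ge0$ and $\mathcal G\triangleq\sum_n\norm{\tilde\Xi_n}_2^2\ge c/(\delta+1/b)$.
\end{proposition}

\begin{proof}
We have $2\Xi_0^*B\Xi_0=K^{-1}+K^{-*}-W_0^*AW_0$. For $n\ge1$, the terms $2\Xi_n^*B\Xi_n$ telescope by \eqref{eq:energy}. Hence, in $L^1$,
\[
2\sum_n\Xi_n^*B\Xi_n=K^{-1}+K^{-*}.
\]
The operator $K^{-1}-\eta$ is strictly block triangular, while $B$ is block diagonal with $\tau(B)=\delta$. Therefore,
\[
\sum_n\tau(\Xi_n^*B\Xi_nB)=\eta\delta,\qquad\sum_n\ip{\Xi_n,B\Xi_n}=\eta,\qquad\sum_n\ip{\tilde\Xi_n,B\tilde\Xi_n}=\frac\lb2,\qquad\sum_n\norm{\Xi_n}_2^2=\eta^2(\mathcal G+1).
\]
Since $\sum\Xi_nz^{-n}=(z-1)Y$, we can apply Lemma~\ref{lem:key} with $\rho=1$, use Parseval's identity, and let $|z|\downarrow1$. The first sum and \eqref{eq:pos} give $\delta\ge0$. The second sum and \eqref{eq:keyY} give $(\delta+C/b)(\mathcal G+1)\ge1/\eta$, that is,
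\[
(\delta+C/b)\,\mathcal G\ge\lb/2-C/b .
\]
This proves the bound on $\mathcal G$ when $b\ge4C/\lb$. For smaller $b$, we have $1/\eta\le\delta+2C/b$. The third sum and $B\preceq1/\eta$ give $\mathcal G\ge\eta\lb/2$, which then suffices.
\end{proof}

\subsection{Proofs of the Theorems}

We return to finite $d$, and let $v$ be a unit eigenvector for $\lambda_{\min}(A)$. We use two observations about \eqref{eq:dyn} repeatedly. First, over a fixed horizon and for every basis, all conditional second moments are $O(\ell(0)+G_\star^2)$, uniformly in $d$. The bases for which Lemma~\ref{lem:rmt} fails are therefore negligible. Second, if the schedule is independent of the channel, the noiseless trajectory is the conditional mean of the noisy one. By Jensen's inequality, noise can only increase the expected loss.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $e(0)=v$, so that $\ell(0)\to\mu$ and $\ell(t)\ge\ell(0)\norm{e(t)}^2$.

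(a) Let $w=\lfloor c_1b\rfloor\ge1$. If $|t-t'|\le w$, then $e(t)-e(t')$ has at most $c_1d$ nonzero coordinates. By Lemma~\ref{lem:rmt}(d), $A\succeq\lb/2$ on such vectors, so
\[
\norm{e(t)-e(t')}\le C\big(\sqrt{\ell(t)}+\sqrt{\ell(t')}\big).
\]
Let $n_0=\lceil\sqrt\kappa\rceil$, and put $\Sigma_i=\sum_{n<n_0}\ell(i+nw)/\ell(0)$ for $1\le i\le w$. Lemma~\ref{lem:rmt}(d) with $Q=vv^\top$ shows that any $c_1d$ coordinates carry at most half the energy of $v$. Hence $\norm{e(i)}^2\ge1/2$ and $\Sigma_i\ge1/2$.

If $\norm{e(i+nw)}\ge1/2$ for all $n<n_0$, then $\Sigma_i\ge n_0/4$. Otherwise, the error has moved by at least $1/2$. The last display and Cauchy--Schwarz then give
\[
1/2\le C\sqrt{\ell(0)}\,\big(1+\sqrt{n_0\Sigma_i}\big)\le C\sqrt{\mu n_0\Sigma_i}.
\]
In both cases, $\Sigma_i\ge c\sqrt\kappa$. Summing over $i$ proves (a).

(b) Condition on the schedule. A noiseless round changes the loss by $-2\delta\norm u^2+u^\top(A-\lb)u$. By Lemma~\ref{lem:rmt}(d), the second term is at most $C_1\norm u^2/\sqrt b$ in absolute value. The noise covariance consists of $2\times2$ blocks. By Lemma~\ref{lem:rmt}(a) and \eqref{eq:noise}, the noise therefore adds at least $(\lb-o(1))\nu_-\norm u^2$ in expectation.

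If $2\delta+C_1/\sqrt b<\lb\nu_-$, the expected loss never decreases and $\cT=\infty$. Otherwise, the hypothesis gives $\delta\ge\lb\nu_-/4\ge C_1/\sqrt b$. The noiseless trajectory then satisfies $\sum_s\norm{u(s)}^2\le\ell(0)/\delta$. With high probability, $\norm{P(s)v}^2\le2/b$ throughout the horizon, so
\[
|v^\top e(t)-1|\le\sqrt{2t/b}\,\sqrt{\ell(0)/\delta}.
\]
Thus, $\ell(t)\ge\ell(0)/4$ for all $t\le b\delta/(8\ell(0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
We first describe how noise propagates. Given $U$, the $\xi(s)$ are martingale differences, so their contributions to the mean of a quadratic form add. By Lemma~\ref{lem:rmt}(a) and the $2\times2$ covariance structure, noise in block $j$ satisfies
\[
\E[\xi^\top G\xi\mid U]=(b\,\tau(P_jG)+o(1))\,\E[\norm\xi^2\mid U].
\]
Hence, one unit of noise energy in round $s$ adds $\phi(t)+o(1)$ to the mean of $\ell(s+t)$, and $\psi(t)+o(1)$ to the mean of $\norm{u(s+t)}^2$. By cyclic symmetry, the kernels $\phi$ and $\psi$ do not depend on $s$. Noise $\xi$ in sweep $0$ changes $e((n+1)b)$ by $W_n\xi/\eta$. It changes the sum of the updates $u$ in sweep $n$ by $\tilde\Xi_n\xi$. Averaging over its block gives
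\begin{equation}\label{eq:kern}
\frac1b\sum_{nb<t\le(n+1)b}\phi(t)=\frac{\norm{W_n}_A^2}{\eta^2},\qquad\sum_{t\ge1}\psi(t)=\mathcal G .
\end{equation}

(a) Fix $\lambda\in[\mu,1]$, and approximate $\varrho$ by finitely supported laws on $[\mu,1]$ that have an atom at $\lambda$. Apply Proposition~\ref{prop:up}, with $f$ the indicator of $\lambda$. Truncated sums in \eqref{eq:up} are polynomials in the moments, and $\delta$, $\sigma$ and $\kb$ converge. After adjusting constants, the second bound in \eqref{eq:up} thus holds for $\varrho$ itself. The first bound gives $q_G(\lambda)\le CS\lambda$ for $G=\sum_{i<n}e^{\gamma i}\Phi^{i*}A\Phi^i$. By Lemma~\ref{lem:rmt}(b), the noiseless losses $E_i^0$ at times $ib$ satisfy
\[
\sum_{i<n}e^{\gamma i}E_i^0\le CS\ell(0).
\]
Let $\phi_i$ be the maximum of $\phi$ on $(ib,(i+1)b]$. By Lemma~\ref{lem:rmt}(e) and \eqref{eq:kern}, $\phi_0\le C$ and $\phi_i\le C\eta^{-2}\norm{W_{i-1}}_A^2$ for $i\ge1$. Since $\eta^2\delta\le\eta\le C$, we get $\sum_ie^{\gamma i}\phi_i\le C/(\eta^2\delta)$.

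Now condition on $U$. Let $E_i=\E\,\ell(ib)$, let $\mathcal N_i$ be the expected noise energy in sweep $i$, and let $\Delta_i$ be the displacement in that sweep. For $t$ in sweep $i$, Lemma~\ref{lem:rmt}(e) gives
\begin{equation}\label{eq:within}
\E\,\ell(t)+\E\norm{\Delta_i}^2\le C(E_i+\mathcal N_i).
\end{equation}
Write $H_m=\nabla^2F_m$. The $b$ updates of client $m$ in this sweep are orthogonal, and their sum is
\[
-\eta\big(H_me(ib)+(H_m)_<\Delta_i+\nabla F_m(\theta^\star)\big).
\]
Since $\frac1M\sum_mH_m^2\preceq A$, it follows from \eqref{eq:noise}, Lemma~\ref{lem:rmt}(c) and \eqref{eq:within} that $\mathcal N_i\le C\nu_+\eta^2(E_i+\mathcal N_i+G_\star^2)$. As $\nu_+\eta^2\le C/C_0$, a large $C_0$ gives
\[
\mathcal N_i\le C\nu_+\eta^2(E_i+G_\star^2).
\]
We insert this in $E_i\le E_i^0+\sum_{j<i}(\phi_{i-j-1}+o(1))\mathcal N_j$ and sum with weights:
\[
\sum_{i<n}e^{\gamma i}E_i\le CS\ell(0)+\frac{C\nu_+}\delta\sum_{i<n}e^{\gamma i}(E_i+G_\star^2).
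\]
For large $C_0$, the terms $E_i$ on the right can be absorbed. Then \eqref{eq:within} gives \eqref{eq:weighted}.

(b) Suppose that $\cT_{\rm age}<\infty$. Averaging the noiseless losses over an orthonormal basis of initial errors shows that $\sum_n\norm{\Phi^n}_2^2<\infty$ in the free product. Proposition~\ref{prop:nec} gives $\delta\ge0$.

Take $e(0)=v$, and pass to a subsequence along which $y(t)=\lim_d\E\norm{u(t)}^2$ exists for every $t$. Then $y(0)=\eta^2\mu^2/b>0$. Also, $\sum_ty(t)<\infty$, because $\norm{u(t)}^2\le\eta^2\ell(t)$. By \eqref{eq:noise},
\[
y(t)\ge\nu_-\sum_{s<t}\psi(t-s)\,y(s).
\]
Summing over $t$ gives $\nu_-\mathcal G\le1$. By Proposition~\ref{prop:nec}, $\delta+1/b\ge c\nu_-$.

It remains to bound $\cT_{\rm age}$ from below. Let $S_0=\delta'\kappa+\sqrt{\kappa\kb}$ and $n_0=\lceil S_0\rceil$. We work first in the free product, assuming that $\varrho$ has an atom at $\mu$. With $v$ as in Lemma~\ref{lem:sector}, put $y_n=\sqrt\kappa\,A^{1/2}\Phi^nv$ and $\Sigma=\sum_{n<n_0}\norm{y_n}_2^2$. That lemma gives $\norm Z\le CS_0$ and $\norm{Zy_0}_2\ge cS_0$. The recursion $Z(y_{n+1}-y_n)=-y_n$ gives $Zy_0=Zy_n+\sum_{i<n}y_i$. Choosing $n<n_0$ with $\norm{y_n}_2^2\le\Sigma/n_0$, we obtain
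\[
cS_0\le CS_0\sqrt{\Sigma/n_0}+\sqrt{n_0\Sigma},
\]
and hence $\Sigma\ge cS_0$. This inequality involves finitely many sweeps, so the approximation in part (a) removes the atom. Lemma~\ref{lem:rmt}(b) then transfers it to finite $d$:
\[
\sum_{n<n_0}E_n^0\ge cS_0\,\ell(0).
\]
For $n\ge1$, Lemma~\ref{lem:rmt}(e) bounds $bE_n^0$ by $C$ times the sum of the noiseless losses over the preceding sweep. For $n=0$, we use $b\le C\cT_{\rm age}$. This follows from Theorem~\ref{thm:conv}(a), or from $\cT_{\rm age}\ge1$ when $b$ is small. Thus $\cT_{\rm age}\ge cbS_0$, which is the claim because $b\delta'=b\delta+\lb/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound in \eqref{eq:age}, apply Theorem~\ref{thm:step}(a) with
\begin{equation}\label{eq:tune}
\delta=\sqrt{\kb/\kappa}+C_0(\nu_++1/b).
\end{equation}
The lower bound follows by combining the last two conclusions of Theorem~\ref{thm:step}(b).

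For random selection, \eqref{eq:noise} and $\frac1M\sum_mH_m^2\preceq A$ give
\[
\E\norm{e(t+1)}^2\le\E\norm{e(t)}^2-\frac\eta b\big(2-\eta(1+\nu_+)\big)\E\,\ell(t).
\]
Taking $\eta=1/(1+\nu_+)$ and summing proves the upper bound in \eqref{eq:rand}.

For the lower bound, note that $\E[PAP\mid U]=pA+(1/b-p)\,\mathrm{diag}(A)$ in the basis $U$, where $p=\frac{k(k-1)}{d(d-1)}\le\frac1{2b}$. By Lemma~\ref{lem:rmt}(a) and \eqref{eq:noise}, conditionally on $U$,
\[
\E\,\ell(t+1)\ge\E\,\ell(t)+\frac\eta b\Big(\eta(\lb-o(1))\big(\tfrac12+\nu_-\big)-2\Big)\E\norm{Ae(t)}^2 .
\]
A finite convergence time therefore requires $\eta\le C/(1+\nu_-)$. Finally, $\E\,e(t)=(1-\eta A/b)^te(0)$. Taking $e(0)=v$ gives $\cT_{\rm rand}\ge\sum_t(1-\eta\mu/b)^{2t}\ge b\kappa/(2\eta)$.
\end{proof}

\noindent\textbf{Remark 1:} The tuning \eqref{eq:tune} explains the gain. Under oldest-first, a slow direction sees an effective learning rate of about $1/\delta$ per sweep, which becomes large as $\eta$ approaches $2/\lb$. Under random selection, the effective rate is only $\eta$. Three effects stop $\delta$ from being taken to zero: coupling to the rest of the spectrum, aggregation noise, and the simultaneous update of $k$ coordinates. They account for the three terms in \eqref{eq:age}.

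\section{Discussion}

In this section, $M$ is treated as a constant, and $\asymp$ denotes equality up to factors that depend on $M$ and $\sigma_0$.

We first compare the two rules. Theorem~\ref{thm:main} gives
\[
\frac{\inf_\eta\cT_{\rm rand}}{\inf_\eta\cT_{\rm age}}\asymp1+\min\Big\{\sqrt{\frac\kappa\kb},\ \frac dk,\ N,\ N\cdot\mathrm{SNR}\Big\},\qquad\mathrm{SNR}=\frac{k_0}k .
\]
Age never loses more than a constant factor. With few antennas or strong noise, the rules tie in order. The gain then grows linearly in $N$ until the spectrum or the compression ratio limits it. For a uniform spectrum on $[\mu,1]$, the spectral limit is of order $\sqrt{\kappa/\log\kappa}$. If small eigenvalues are rare enough that $\kb=O(1)$, it is the full $\sqrt\kappa$.

Next, we choose $k$ for a fixed power budget. Theorem~\ref{thm:main} can be written as
\[
\inf_\eta\cT_{\rm age}\asymp\kappa\Big[\frac dk\Big(\sqrt{\frac\kb\kappa}+\frac1N\Big)+1+\frac d{Nk_0}\Big],\qquad\inf_\eta\cT_{\rm rand}\asymp\kappa\Big[\frac dk+\frac d{Nk_0}\Big].
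\]
Both rules have the same minimum latency, of order $\kappa(1+d/(Nk_0))$ rounds. They first reach it at
\[
k^\star_{\rm age}\asymp\min\{d,Nk_0\}\Big(\sqrt{\frac\kb\kappa}+\frac1N\Big),\qquad k^\star_{\rm rand}\asymp\min\{d,Nk_0\}.
\]
Below $k^\star$, latency grows as $1/k$ while the number of subcarrier uses $k\cT$ stays constant in order. Above $k^\star$, latency stays constant in order while $k\cT$ grows linearly. Hence, $k^\star$ is the only scale that minimizes both. The channel sets the minimum latency, and age reduces the bandwidth needed to reach it by a factor of order $\min\{N,\sqrt{\kappa/\kb}\}$.

If the learning rate is instead fixed at a small value $\eta\le c$, a large $k$ is harmful. Theorem~\ref{thm:step} gives $\cT_{\rm age}\asymp d\kappa/(k\eta)$ while $\eta\nu_+\le c$, and $\cT_{\rm age}=\infty$ once $\eta\nu_-\ge C$. The best $k$ is then of order $\min\{d,Nk_0/\eta\}$, which falls as the noise grows. This behavior and the dependence on $N$ agree qualitatively with the experiments in \cite{source}. Those experiments use a logistic loss and $r<d$, so they lie outside our assumptions.

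Finally, Theorem~\ref{thm:conv} limits what a better selection rule could achieve. If $b\ge C$ and $\nu_++1/b=O(\sqrt{\kb/\kappa})$, no algorithm with $k$-sparse updates beats oldest-first by more than $O(\sqrt\kb)$, even if it knows the losses exactly. If $b\ge\max\{C,\kappa\}$, the same holds on every channel against the schedules of Theorem~\ref{thm:conv}(b). When $\kb=O(1)$, oldest-first is therefore optimal up to constants in both comparisons.

\section{Conclusion}

We determined the convergence times of oldest-first and random selection in edge-blind OTA FL, and derived from them the gain due to age and the optimal number of transmitted coordinates. The tight rates concern quadratic losses with a shared minimizer, one full-gradient local step, a random basis, and the limit $d\to\infty$. Their thermal-noise term is determined only up to a factor $M$. Open problems include non-quadratic losses, tight rates for the magnitude stage with $r<d$, and whether some data-independent schedule can remove the factor $\sqrt\kb$.

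\begin{thebibliography}{99}

\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In {\it Proc. AISTATS}, 2017.

\bibitem{broadband} G. Zhu, Y. Wang, and K. Huang. Broadband analog aggregation for low-latency federated edge learning. {\it IEEE Trans. Wireless Commun.}, 19(1):491--506, 2020.

\bibitem{blind} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor. Blind federated edge learning. {\it IEEE Trans. Wireless Commun.}, 20(8):5129--5143, 2021.

\bibitem{rtopk} L. P. Barnes, H. A. Inan, B. Isik, and A. \"Ozg\"ur. rTop-$k$: A statistical estimation approach to distributed SGD. {\it IEEE J. Sel. Areas Inf. Theory}, 1(3):897--907, 2020.

\bibitem{ragek} M. Mortaheb, P. Kaswan, and S. Ulukus. rAge-$k$: Communication-efficient federated learning using age factor. In {\it Proc. Asilomar}, 2024.

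\bibitem{du} R. Du, Z. Li, and H. H. Yang. Age-aware partial gradient update strategy for federated learning over the air. arXiv:2504.01357.

\bibitem{fair} J. Zhu, Z. Zhao, X. Li, R. Du, S. Jin, and H. H. Yang. Timely parameter updating in over-the-air federated learning. arXiv:2512.19103.

\bibitem{source} A. M. Elshazly and A. Arafa. Age-aware edge-blind federated learning via over-the-air aggregation. arXiv:2602.02469.

\bibitem{young} D. Young. Iterative methods for solving partial difference equations of elliptic type. {\it Trans. Amer. Math. Soc.}, 76(1):92--111, 1954.

\bibitem{oswald} P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727.

\bibitem{gopv} M. G\"urb\"uzbalaban, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. In {\it Proc. NeurIPS}, 2017.

\bibitem{sunye} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. {\it Math. Program.}, 185:487--520, 2021.

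\bibitem{leesidford} Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In {\it Proc. IEEE FOCS}, 2013.

\bibitem{jha} S. K. Jha, P. Mayekar, and H. Tyagi. Fundamental limits of over-the-air optimization: Are analog schemes optimal? arXiv:2109.05222.

\bibitem{collins} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\it Commun. Math. Phys.}, 264:773--795, 2006.

\bibitem{meckes} E. S. Meckes. {\it The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{varga} R. S. Varga. {\it Matrix Iterative Analysis}. Springer, second edition, 2000.

\bibitem{adler} S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. {\it Phys. Rev. D}, 23(12):2901--2904, 1981.

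\bibitem{voiculescu} D. Voiculescu. Addition of certain non-commuting random variables. {\it J. Funct. Anal.}, 66(3):323--346, 1986.

\bibitem{lehner} F. Lehner. On the computation of spectra in free probability. {\it J. Funct. Anal.}, 183(2):451--471, 2001.

\bibitem{dhr} K. Dykema, U. Haagerup, and M. R{\o}rdam. The stable rank of some free product $C^*$-algebras. {\it Duke Math. J.}, 90(1):95--121, 1997. arXiv:funct-an/9608001.

\end{thebibliography}
\end{document}
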